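# Growth of the inverse Lavrentiev transformation for the heat equation with separated sensors and actuators

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed control-state constraints for the Dirichlet heat equation with $m$ actuators and $m$ sensors become box constraints under the transformation $\mathcal F_\varepsilon=\varepsilon+\mathcal I\mathcal S$. Here $\varepsilon$ is the Lavrentiev parameter and $\mathcal I\mathcal S$ is the input-output map on $(0,T)$. For nonnegative shape functions let $\delta$ be the minimum cycle mean of the geodesic distances between sensors and actuators. If $\delta>0$, it is shown that
$$\log\|\mathcal F_\varepsilon^{-1}\|\sim T\delta^{-2}\log^2(1/\varepsilon)\qquad(\varepsilon\to0),$$
and that the large singular values obey a Weyl law. In the same setting, every admissible control grows at this rate if continuous two-sided bounds are all violated from the same side at the initial time. Moreover, Galerkin models of $\mathcal F_\varepsilon$ with a fixed relative error below one need rank at least $(1/\pi-o(1))\log(1/\varepsilon)$. Finally, four different growth laws are derived for one pair of touching interior grid cells in dimension at most three.

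## 1 Introduction

The subject of this paper is the optimal control of the heat equation under the constraints
$$u_{ai}(t)\le\varepsilon u_i(t)+\int_\Omega\pi_i(\boldsymbol x)y(t,\boldsymbol x)\,\mathrm d\boldsymbol x\le u_{bi}(t),\qquad 1\le i\le m,$$
where $u_i$ acts through an actuator $\chi_i$ and $\pi_i$ is a sensor. Gubisch and Volkwein [7] analyze proper orthogonal decomposition (POD) for this problem by means of the substitution $v=\mathcal F_\varepsilon u$; see also [15]. They show that $\mathcal F_\varepsilon$ is invertible for arbitrary $\chi_i,\pi_i\in L^2(\Omega)$. The norm of the inverse matters for two reasons: (1) it governs the size of the admissible set, and (2) it enters their smallness condition on the POD error and the constants in their convergence proof. In their experiments $\pi_i=\chi_i$, which gives $\|\mathcal F_\varepsilon^{-1}\|\le1/\varepsilon$. For other sensors their Gronwall argument only gives a bound that is exponential in a power of $1/\varepsilon$.

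We ask how large $\mathcal F_\varepsilon^{-1}$ really is when the temperature is constrained in one place and controlled in another. A heuristic suggests the answer. In the $n$-th term of the Neumann series, heat passes $n$ times from an actuator to a sensor. If $\delta$ is the least mean length of a passage, this term has size about $\varepsilon^{-n}\exp(-n^2\delta^2/4T)$. The largest term is then about $\exp(T\delta^{-2}\log^2(1/\varepsilon))$. The series alternates, however, and for $\pi_i=\chi_i$ it cancels almost completely. We prove that for nonnegative shape functions and $\delta>0$ there is no cancellation on the logarithmic scale. No smoothness is required. The result extends to sign-changing shape functions when $\delta$ is defined by a Newton polygon and is positive and finite.

Let us describe the closest earlier work. Lavrentiev's method for Volterra equations is surveyed in [14]. Resolvent bounds of order $1/\varepsilon$ are known for Abel operators [17], and a class of degenerate systems is treated in [6]. Instability under large non-collocated feedback is known for a one-dimensional thermostat model [8, 9], whose transfer function is explicit. Root loci in Hilbert spaces are studied in [11]. Certified model reduction with output constraints is carried out in [12] for a fixed Moreau–Yosida parameter. We are not aware of earlier sharp asymptotics of $\mathcal F_\varepsilon^{-1}$ for separated supports in general domains.

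Several classical ideas are used. These are Newton polygons for multivariable root loci [18], the accumulation of zeros where the dominant term of a sum changes [3], and the relation between Perron roots and cycle means [2]. We also use exponentially weighted estimates [5] and an inequality of Turán type [19].

Section 2 fixes the setting and defines the relevant distances. The main theorem is proved in Section 3. Section 4 contains the consequences for optimal controls and Galerkin models, and Section 5 treats touching supports. The longer proofs are collected in the Appendix.

## 2 The optimal control problem

We first recall the problem of [7, Section 2.6]. Then we relate $\mathcal F_\varepsilon$ to a transfer function, and the transfer function to the geometry.

### 2.1 Problem formulation

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain and $T>0$. Set $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $U=L^2(0,T;\mathbb R^m)$. Let $A=-\Delta$ with Dirichlet conditions, and let $\alpha>0$ be its least eigenvalue. For nonzero real shape functions $\chi_i,\pi_i\in H$ we define
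$$\mathcal B\xi=\sum_{j=1}^m\xi_j\chi_j,\qquad(\mathcal I\varphi)_i=\int_\Omega\pi_i\varphi\,\mathrm d\boldsymbol x,\qquad(\mathcal Su)(t)=\int_0^te^{-(t-\tau)A}\mathcal Bu(\tau)\,\mathrm d\tau .$$
The state is $y=\hat y+\mathcal Su$. Here $\hat y\in C([0,T];H)$ is the uncontrolled solution, with initial value $y_\circ$. The operator
$$\mathcal F_\varepsilon=\varepsilon+\mathcal I\mathcal S:U\to U$$
is a Volterra operator of the second kind with bounded kernel, so it is invertible for every $\varepsilon>0$.

Given $u_a\le u_b$ in $U$, put $v_a=u_a-\mathcal I\hat y$ and $v_b=u_b-\mathcal I\hat y$. The set $V_{\mathsf{ad}}=\{v\in U\,|\,v_a\le v\le v_b\}$ is bounded and independent of $\varepsilon$. The admissible controls form the set $U^\varepsilon_{\mathsf{ad}}=\mathcal F_\varepsilon^{-1}V_{\mathsf{ad}}$. For $\sigma>0$, $\sigma_Q,\sigma_\Omega\ge0$, $y_Q\in L^2(0,T;H)$ and $y_\Omega\in H$, the problem
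$$\min_{u\in U^\varepsilon_{\mathsf{ad}}}\ \hat J(u)=\frac{\sigma_Q}2\|y-y_Q\|^2_{L^2(0,T;H)}+\frac{\sigma_\Omega}2\|y(T)-y_\Omega\|_H^2+\frac\sigma2\|u\|_U^2\tag{$\mathbf P$}$$
has a unique solution $\bar u_\varepsilon$.

Throughout we write
$$\lambda=\log(1/\varepsilon).$$
The constants $c,C>0$ do not depend on $\varepsilon$, and $a\asymp b$ means $cb\le a\le Cb$ for small $\varepsilon$. We complexify all spaces where needed, which changes neither norms nor singular values. For $v\in U$ we set $\tilde v(s)=\int_0^Te^{-st}v(t)\,\mathrm dt$.

### 2.2 The transfer function

Define
$$G(s)=\mathcal I(s+A)^{-1}\mathcal B\in\mathbb C^{m\times m},\qquad D_\varepsilon(s)=\det\big(1+G(s)/\varepsilon\big).$$
For $a\ge0$ we have $|z^2+a|=|z+\mathrm i\sqrt a|\,|z-\mathrm i\sqrt a|\ge(\operatorname{Re}z)^2$. The spectral theorem therefore gives
$$\|(s+A)^{-1}\|\le\frac1{|s+\alpha|}\quad(\operatorname{Re}s\ge0),\qquad\|(z^2+A)^{-1}\|\le\frac1{(\operatorname{Re}z)^2}\quad(\operatorname{Re}z>0).\tag{2.1}$$
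In particular, $D_\varepsilon$ has finitely many zeros in $\operatorname{Re}s\ge0$. Zeros are always counted with multiplicity. The next lemma is proved in the Appendix.

**Lemma 2.1** *Let $x\ge1$, and let $n$ be the number of zeros of $D_\varepsilon$ in $\operatorname{Re}s>x$. The following statements hold with $C$ depending only on $T$, $\alpha$, $\|\mathcal B\|$ and $\|\mathcal I\|$.*

1) *For $\operatorname{Re}s=x$, $e_s(t)=e^{st}$ and every unit vector $\xi\in\mathbb C^m$,*
$$\big\|\mathcal F_\varepsilon(e_s\xi)-e_s(\varepsilon+G(s))\xi\big\|_U\le Ce^{-xT}\|e_s\|_{L^2(0,T)}.$$
*Hence a zero on the line $\operatorname{Re}s=x$ implies $\|\mathcal F_\varepsilon^{-1}\|\ge e^{xT}/C$.*

2) *Suppose that $\|(\varepsilon+G(s))^{-1}\|\le M$ for $\operatorname{Re}s=x$. Then $\|\mathcal F_\varepsilon^{-1}v\|_U\le Me^{xT}\|v\|_U$ on a subspace of codimension at most $n$.*

3) *Suppose that $0<\tau\le T$ and $x\tau\ge n\log2$. Then, on a subspace of dimension $n$,*
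$$\|\mathcal F_\varepsilon u\|_U\le C\,3^n2^{nT/\tau}e^{-x(T-\tau)}\|u\|_U .$$

### 2.3 Loop distances

Let $\mathbb C_+=\{\operatorname{Re}\zeta>0\}$, and let $\mathcal H$ be the algebra of bounded holomorphic functions on $\operatorname{Re}z>1$. We use the following form of the Phragmén–Lindelöf and Ahlfors–Heins theorems; see [1], [4, Chapters 6 and 7] and [10, Section 16.1].

**Lemma 2.2** *For $\phi\in\mathcal H\setminus\{0\}$ the number $\nu(\phi)=-\limsup_{x\to+\infty}x^{-1}\log|\phi(x)|$ lies in $[0,\infty)$. We have $|\phi(z)|\le Ce^{-\nu(\phi)\operatorname{Re}z}$ for $\operatorname{Re}z>1$. Moreover,*
$$\lambda^{-1}\log|\phi(\lambda\zeta)|\to-\nu(\phi)\operatorname{Re}\zeta\quad\text{in }L^1_{\rm loc}(\mathbb C_+)\text{ as }\lambda\to\infty .$$

By (2.1) the entries of $G(z^2)$ belong to $\mathcal H$. Let $c_k(z)$ be the sum of the principal $k\times k$ minors of $G(z^2)$, and let $c_0=1$. Then
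$$D_\varepsilon(z^2)=\sum_{k=0}^r\varepsilon^{-k}c_k(z),$$
where $r\le m$ is the largest index with $c_r\not\equiv0$. Indices with $c_k\equiv0$ are omitted from now on.

Put $\nu_k=\nu(c_k)$. For $r\ge1$, let $\delta_j$ be the slope on $[j-1,j]$ of the lower convex hull of the points $(k,\nu_k)$. We call $0\le\delta_1\le\dots\le\delta_r$ the *loop distances*. By construction,
$$\delta_1=\min_{k\ge1}\frac{\nu_k}k,\qquad\sum_{j=1}^r\delta_j=\nu_r,\qquad\max_{k\ge0}\,(k-\nu_kt)=\sum_{j=1}^r(1-\delta_jt)_+\quad(t>0).\tag{2.2}$$

Let $\operatorname{dist}_\Omega(\boldsymbol x,\boldsymbol x')$ be the infimum of the lengths of paths in $\Omega$ joining two points. With essential supports taken in $\Omega$, set $\varrho_{ij}=\operatorname{dist}_\Omega(\operatorname{supp}\pi_i,\operatorname{supp}\chi_j)$. The *minimum cycle mean* of these distances is
$$\varrho_*=\min\Big\{\tfrac1k\big(\varrho_{i_1i_2}+\varrho_{i_2i_3}+\dots+\varrho_{i_ki_1}\big)\,\Big|\,1\le k\le m,\ i_1,\dots,i_k\text{ distinct}\Big\}.$$
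For example, $\varrho_*=\min\{\varrho_{11},\varrho_{22},(\varrho_{12}+\varrho_{21})/2\}$ if $m=2$. We denote the spectral radius by $\operatorname{spr}$. The proof of the following result is in the Appendix.

**Proposition 2.1**

1) *If $r\ge1$, then $\delta_1\ge\varrho_*$. If $r=m$, then $\nu_m\ge\min_p\sum_i\varrho_{ip(i)}$, where $p$ runs over all permutations.*

2) *If all shape functions are nonnegative, then $r\ge1$ and $\delta_1=\varrho_*$. Moreover, for real $z\to\infty$,*
$$z^{-1}\log G_{ij}(z^2)\to-\varrho_{ij},\qquad z^{-1}\log\operatorname{spr}G(z^2)\to-\delta_1.\tag{2.3}$$

Our separation hypothesis reads as follows.

**Assumption 1** *We have $r\ge1$ and $\delta_1>0$.*

*Remark 2.1* For nonnegative shape functions, Assumption 1 is equivalent to $\varrho_*>0$. For sign-changing shape functions with $\varrho_*>0$ it can fail only if $r=0$. In that case $G^m\equiv0$, the Neumann series terminates, and $\|\mathcal F_\varepsilon^{-1}\|=O(\varepsilon^{-m})$. ◊

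## 3 Growth of the inverse transformation

In this section we locate the zeros of $D_\varepsilon$ on the scale $|s|\asymp\lambda^2$. Lemma 2.1 then turns them into singular values.

### 3.1 Distribution of the zeros

For $\zeta\in\mathbb C_+$ set
$$\Theta_\varepsilon(\zeta)=D_\varepsilon(\lambda^2\zeta^2)=\sum_{k=0}^re^{k\lambda}c_k(\lambda\zeta).$$
For $\theta>0$ let $n_\varepsilon(\theta)$ be the number of zeros of $D_\varepsilon$ in $\operatorname{Re}s>\theta\lambda^2$, and define
$$\Phi(\theta)=\frac1\pi\sum_{j=1}^r\big(1-\theta\delta_j^2\big)_+^{1/2}.$$

**Proposition 3.1** *Let $r\ge1$ and $\varepsilon\to0$.*

1) *The counting measure of the zeros of $\Theta_\varepsilon$, divided by $\lambda$, converges vaguely on $\mathbb C_+$ to $\sum_{\delta_j>0}\frac{\delta_j}{2\pi}\mu_j$. Here $\mu_j$ is arc length on the line $\operatorname{Re}\zeta=1/\delta_j$. In particular, for each $\delta_j>0$ there are zeros $s_\varepsilon$ of $D_\varepsilon$ with $s_\varepsilon/\lambda^2\to\delta_j^{-2}$.*

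2) *Under Assumption 1 we have $n_\varepsilon(\theta)/\lambda\to\Phi(\theta)$. If in addition $\theta>\delta_1^{-2}$, then $n_\varepsilon(\theta)=0$ for small $\varepsilon$.*

*Proof* 1) The functions $\varphi_\varepsilon=\lambda^{-1}\log|\Theta_\varepsilon|$ are subharmonic and locally uniformly bounded above. By Lemma 2.2, every sequence $\varepsilon\to0$ has a subsequence along which
$$\lambda^{-1}\log|e^{k\lambda}c_k(\lambda\zeta)|\to k-\nu_k\operatorname{Re}\zeta\quad\text{a.e., for all }k.$$
Off finitely many vertical lines these limits are pairwise distinct, so one term dominates the sum. By (2.2),
$$\varphi_\varepsilon(\zeta)\to\sum_{j=1}^r(1-\delta_j\operatorname{Re}\zeta)_+\quad\text{a.e.}\tag{3.1}$$

A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [10, Theorem 4.1.9]. Hence (3.1) holds in $L^1_{\rm loc}(\mathbb C_+)$ for the whole family. Applying $\frac1{2\pi}\Delta$ in the sense of distributions proves the claim.

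2) Lemma 2.2 and $\nu_k\ge k\delta_1$ give
$$|\Theta_\varepsilon(\zeta)-1|\le C\sum_{k=1}^re^{k\lambda(1-\delta_1\operatorname{Re}\zeta)}\qquad(\lambda\operatorname{Re}\zeta>1).\tag{3.2}$$
Thus, for any $a>1/\delta_1$ and small $\varepsilon$, there are no zeros in $\operatorname{Re}\zeta\ge a$. Since $\operatorname{Re}\zeta^2>\theta$ implies $\operatorname{Re}\zeta>\sqrt\theta$, the last assertion follows.

It also follows that $n_\varepsilon(\theta)$ counts the zeros of $\Theta_\varepsilon$ in
$$\{\zeta\in\mathbb C_+\,|\,\operatorname{Re}\zeta^2>\theta,\ \operatorname{Re}\zeta<2/\delta_1\}.$$
This set is relatively compact in $\mathbb C_+$, and its boundary is a null set for the limit measure. It meets the line $\operatorname{Re}\zeta=1/\delta_j$ in a segment of length $2(\delta_j^{-2}-\theta)_+^{1/2}$. Now part 1) applies. □

We also need vertical lines that stay away from the zeros. They are constructed in the Appendix.

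**Lemma 3.1** *Let Assumption 1 hold and $0<\theta_1<\theta_2$. For every small $\varepsilon$ there is an $x\in(\theta_1\lambda^2,\theta_2\lambda^2)$ such that $\|(\varepsilon+G(s))^{-1}\|\le e^{C\lambda\log\lambda}$ for $\operatorname{Re}s=x$. Here $C$ may depend on $\theta_1$ and $\theta_2$.*

### 3.2 Norm and singular values

Let $N_\varepsilon(\theta)$ be the maximal dimension of a subspace of $U$ on which $\|\mathcal F_\varepsilon^{-1}v\|_U\ge e^{\theta T\lambda^2}\|v\|_U$. The operator $\mathcal F_\varepsilon^{-1}-1/\varepsilon$ is compact. For small $\varepsilon$, therefore, $N_\varepsilon(\theta)$ is the number of singular values of $\mathcal F_\varepsilon^{-1}$ that are at least $e^{\theta T\lambda^2}$.

**Theorem 3.1 (Growth law and Weyl law)** *Let Assumption 1 hold. Then*
$$\lim_{\varepsilon\to0}\frac{\log\|\mathcal F_\varepsilon^{-1}\|}{\log^2(1/\varepsilon)}=\frac T{\delta_1^2},\tag{3.3}$$
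*and for every $\theta>0$,*
$$\lim_{\varepsilon\to0}\frac{N_\varepsilon(\theta)}{\log(1/\varepsilon)}=\frac1\pi\sum_{j=1}^r\big(1-\theta\delta_j^2\big)_+^{1/2}.\tag{3.4}$$
*For nonnegative shape functions, $\delta_1$ is the minimum cycle mean $\varrho_*$.*

*Proof* Fix $0<\theta_-<\theta<\theta_+$. Take $x$ from Lemma 3.1 with $\theta_1=\theta_-$ and $\theta_2=(\theta_-+\theta)/2$. For small $\varepsilon$ we have $xT+C\lambda\log\lambda<\theta T\lambda^2$. Hence part 2) of Lemma 2.1 gives $N_\varepsilon(\theta)\le n_\varepsilon(\theta_-)$.

Next we apply part 3) of Lemma 2.1 with $x=\theta_+\lambda^2$, $n=n_\varepsilon(\theta_+)=O(\lambda)$ and $\tau=\lambda^{-1/2}$. On a subspace of dimension $n$ we obtain
$$\|\mathcal F_\varepsilon u\|_U\le\exp\big(-\theta_+T\lambda^2+O(\lambda^{3/2})\big)\|u\|_U .$$
Passing to the image of this subspace under $\mathcal F_\varepsilon$, we conclude that
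$$n_\varepsilon(\theta_+)\le N_\varepsilon(\theta)\le n_\varepsilon(\theta_-)\quad\text{for small }\varepsilon .$$

Proposition 3.1 and the continuity of $\Phi$ yield (3.4). They also show that, for small $\varepsilon$, we have $N_\varepsilon(\theta)\ge1$ if $\theta<\delta_1^{-2}$ and $N_\varepsilon(\theta)=0$ if $\theta>\delta_1^{-2}$. This is (3.3). The last assertion is part of Proposition 2.1. □

The regularization pairs sensor $i$ with actuator $i$. One might try to avoid the growth by renumbering the sensors, or more generally by replacing $\varepsilon u$ with $\varepsilon Eu$. If $\det G\not\equiv0$, this can only succeed when sensors and actuators can be matched in pairs at distance zero.

**Corollary 3.1** *Suppose that $\det G\not\equiv0$ and that $\sum_i\varrho_{ip(i)}>0$ for every permutation $p$. Then $0<\nu_m<\infty$, and every invertible $E\in\mathbb R^{m\times m}$ satisfies*
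$$\liminf_{\varepsilon\to0}\lambda^{-2}\log\|(\varepsilon E+\mathcal I\mathcal S)^{-1}\|\ge T/\nu_m^2 .$$

*Proof* Lemma 2.2 and Proposition 2.1 give $0<\nu_m<\infty$. Replacing $\mathcal I$ by $E^{-1}\mathcal I$ divides $c_m$ by $\det E$ and leaves $\nu_m$ unchanged. So we may assume $E=1$. By (2.2) we have $0<\delta_m\le\nu_m$. Part 1) of Proposition 3.1 provides zeros with $s_\varepsilon/\lambda^2\to\delta_m^{-2}$, and part 1) of Lemma 2.1 finishes the proof. □

## 4 Consequences for (P) and its Galerkin approximation

We now show that the rate (3.3) is attained by optimal controls, and that the zeros counted above impose a minimal rank on reduced-order models.

### 4.1 Size of the optimal controls

Problem (**P**) is feasible even if the initial state violates the state constraints. The next theorem, proved in the Appendix, gives the cost of this feasibility.

**Theorem 4.1** *Let Assumption 1 hold. Suppose that $m=1$ or that all shape functions are nonnegative. Assume that there are $t_\circ\in(0,T]$ and $0<\gamma_a\le\gamma_b<\infty$ with*
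$$\gamma_a\le v_{ai}\le v_{bi}\le\gamma_b\quad\text{a.e. in }(0,t_\circ),\qquad1\le i\le m.\tag{4.1}$$
*Then every choice of controls $u_\varepsilon\in U^\varepsilon_{\mathsf{ad}}$ satisfies*
$$\lim_{\varepsilon\to0}\lambda^{-2}\log\|u_\varepsilon\|_U=T/\delta_1^2 .$$
*In particular, this holds for $\bar u_\varepsilon$, and $\lambda^{-2}\log\hat J(\bar u_\varepsilon)\to2T/\delta_1^2$.*

*Remark 4.1*

1) Condition (4.1) holds if $u_a,u_b$ are continuous and $\mathcal Iy_\circ<u_a(0)$ componentwise. The case $\mathcal Iy_\circ>u_b(0)$ follows by a change of sign. The rate depends neither on the size of the violation nor on the gap between the bounds.

2) Both bounds are needed. For nonnegative shape functions the control $\max(v_a,0)/\varepsilon$ satisfies the lower bound and has norm $O(1/\varepsilon)$.

3) The same growth can occur when the unregularized problem is feasible. Let $\mathbf 1=(1,\dots,1)^\top$ and $v_a=v_b=\mathcal I\mathcal S\mathbf 1$. Then $\bar u_\varepsilon=\mathbf 1-\varepsilon\mathcal F_\varepsilon^{-1}\mathbf 1$, and the theorem applies to $\mathcal F_\varepsilon^{-1}\mathbf 1$.

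4) If a bounded control satisfies the state constraints with a uniform margin, it is admissible for small $\varepsilon$. Then $\bar u_\varepsilon$ stays bounded in spite of (3.3). ◊

### 4.2 The rank of Galerkin models

Let $V^\ell\subset V$ be any subspace of dimension $\ell$, for instance a POD space. Let $\mathcal P^\ell$ be the $H$-orthogonal projection onto $V^\ell$, and let $A^\ell\ge\alpha$ be the operator induced on $V^\ell$ by the Dirichlet form. Replacing $(A,\mathcal B)$ by $(A^\ell,\mathcal P^\ell\mathcal B)$ defines $\mathcal S^\ell$, $\mathcal F^\ell_\varepsilon$ and $G^\ell$. The convergence proof in [7] relies on the smallness of $\|1-\mathcal F_\varepsilon(\mathcal F_\varepsilon^\ell)^{-1}\|$.

**Theorem 4.2** *Let Assumption 1 hold and $0\le q<1$. For each small $\varepsilon$ let $V^\ell$ be a subspace of dimension $\ell=\ell(\varepsilon)$ with $\|1-\mathcal F_\varepsilon(\mathcal F_\varepsilon^\ell)^{-1}\|\le q$. Then*
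$$\liminf_{\varepsilon\to0}\frac{\ell(\varepsilon)}{\log(1/\varepsilon)}\ge\frac r\pi .$$

*Proof* Fix $\theta>0$ and take $x\in(\theta\lambda^2,2\theta\lambda^2)$ from Lemma 3.1. Let $\operatorname{Re}s=x$, $|\xi|=1$ and $a=|(\varepsilon+G^\ell(s))\xi|$.

The hypothesis says that $\|(\mathcal F_\varepsilon-\mathcal F_\varepsilon^\ell)u\|_U\le q\|\mathcal F_\varepsilon^\ell u\|_U$ for all $u$. Part 1) of Lemma 2.1 holds for the Galerkin model with the same proof and constant. Choosing $u=e_s\xi$, we get
$$|(G-G^\ell)(s)\xi|\le qa+Ce^{-xT}.$$
Since $|(\varepsilon+G(s))\xi|\ge e^{-C\lambda\log\lambda}$, this implies $2a\ge e^{-C\lambda\log\lambda}-Ce^{-xT}$. For small $\varepsilon$ we deduce $Ce^{-xT}<(1-q)a$, and hence $|(G-G^\ell)(s)\xi|<a$, for all such $s$ and $\xi$.

Thus $\varepsilon+G^\ell+t(G-G^\ell)$ is invertible on $\operatorname{Re}s=x$ for all $t\in[0,1]$. By (2.1) it is also invertible for large $|s|$ to the right of this line. By the argument principle, $D_\varepsilon$ and
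$$\det\big(1+G^\ell(s)/\varepsilon\big)=\frac{\det(s+A^\ell+\varepsilon^{-1}\mathcal P^\ell\mathcal B\mathcal I)}{\det(s+A^\ell)}$$
have equally many zeros in $\operatorname{Re}s>x$. The numerator has degree $\ell$, so $\ell\ge n_\varepsilon(2\theta)$. The claim follows from Proposition 3.1, because $\Phi(2\theta)\to r/\pi$ as $\theta\to0$. □

We do not know whether some Galerkin spaces attain this lower bound.

## 5 Examples with touching supports

Theorem 3.1 excludes $\delta_1=0$, and we do not treat this case in general. We settle it for one actuator and one sensor that are indicator functions of interior grid cells. Indicator functions of cells are also the shape functions used in [7, Section 5]. The proof is in the Appendix.

**Theorem 5.1** *Let $m=1$ and $d\le3$. Let $\chi_1,\pi_1$ be the indicator functions of two closed cubes of a Cartesian grid with mesh size $h$. Suppose that both cubes lie in $\Omega$ and that they intersect in a set of dimension $d-\kappa$. Then, as $\varepsilon\to0$:*

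| Contact | Growth |
|---|---|
| same cell or common face ($\kappa\le1$) | $\Vert\mathcal F_\varepsilon^{-1}\Vert\asymp\varepsilon^{-1}$ |
| common edge, $d=3$ ($\kappa=2$) | $\Vert\mathcal F_\varepsilon^{-1}\Vert\asymp\varepsilon^{-5/4}$ |
| common corner, $d=2$ ($\kappa=2$) | $\Vert\mathcal F_\varepsilon^{-1}\Vert\asymp\varepsilon^{-3/2}$ |
| common corner, $d=3$ ($\kappa=3$) | $\log\Vert\mathcal F_\varepsilon^{-1}\Vert\sim T\cos\big(\frac{2\pi}5\big)\big(\frac3{4\pi\varepsilon}\big)^{2/5}$ |

*Remark 5.1* The growth is not monotone in the distance. In three dimensions, a sensor that touches the actuator at a corner is asymptotically much worse than one that shares an edge with it. By (3.3) it is also much worse than a sensor cell at any positive distance. ◊

## Appendix

### Proof of Lemma 2.1

1) We have $\mathcal S(e_s\xi)(t)=(e^{st}-e^{-tA})(s+A)^{-1}\mathcal B\xi$. Hence the function to be estimated is $-\mathcal Ie^{-tA}(s+A)^{-1}\mathcal B\xi$. By (2.1) its norm is at most $C/x$. On the other hand, $\|e_s\|_{L^2(0,T)}\ge ce^{xT}/\sqrt x$.

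For parts 2) and 3) set $A_\varepsilon=A+\varepsilon^{-1}\mathcal B\mathcal I$. By the Weinstein–Aronszajn formula [13, Section IV.6], the zeros $s_1,\dots,s_n$ of $D_\varepsilon$ in $\operatorname{Re}s>x$ are the eigenvalues of $-A_\varepsilon$ in this half-plane, with algebraic multiplicity. Let $\Pi$ be the associated Riesz projection, which has rank $n$. Let $\Lambda$ be the restriction of $-A_\varepsilon$ to $\Pi H$.

2) We use the identity
$$(\varepsilon+G(s))^{-1}=\varepsilon^{-1}-\varepsilon^{-2}\mathcal I(s+A_\varepsilon)^{-1}\mathcal B .$$
The condition $\int_0^Te^{-t\Lambda}\Pi\mathcal Bv(t)\,\mathrm dt=0$ defines a subspace of codimension at most $n$. For $v$ in this subspace,
$$(s+A_\varepsilon)^{-1}\Pi\mathcal B\tilde v(s)=\int_0^T(s-\Lambda)^{-1}\big(e^{-st}-e^{-t\Lambda}\big)\Pi\mathcal Bv(t)\,\mathrm dt$$
is entire. So $(\varepsilon+G)^{-1}\tilde v$ is holomorphic on $\operatorname{Re}s\ge x$. It is bounded there by $2|\tilde v(s)|/\varepsilon$ for large $|s|$, and hence belongs to the Hardy space of this half-plane.

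By the Paley–Wiener theorem it is the Laplace transform of a function $u$ on $(0,\infty)$. The restriction of $u$ to $(0,T)$ is $\mathcal F_\varepsilon^{-1}v$. Plancherel's identity gives $\|e^{-xt}u\|_{L^2(0,\infty)}\le M\|v\|_U$, which implies the claim.

3) We may assume $n\ge1$. For $y_0\in\Pi H$ and $t\in\mathbb R$ put $y(t)=e^{t\Lambda}y_0$ and $u(t)=-\mathcal Iy(t)/\varepsilon$. Then $y'+Ay=\mathcal Bu$, and $y$ decays exponentially as $t\to-\infty$. Consequently,
$$y_0=\int_{-\infty}^0e^{tA}\mathcal Bu(t)\,\mathrm dt,\qquad\mathcal Su=y-e^{-tA}y_0,\qquad\mathcal F_\varepsilon u=-\mathcal Ie^{-tA}y_0 .$$
Since $A\ge\alpha>0$, this gives
$$\|y_0\|_H+\|\mathcal F_\varepsilon u\|_U\le C\|u\|_{L^2(-\infty,0)}.\tag{A.1}$$

Let $x'=x-n\log2/\tau\ge0$. Define $w\in L^2(\mathbb R;\mathbb C^m)$ by $w(t)=e^{-x't}u(t)$ for $t<T$ and $w(t)=0$ otherwise. With the shift $(\mathcal Tw)(t)=w(t+\tau/n)$, set
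$$\mathcal Q=\prod_{j=1}^n(1-b_j\mathcal T),\qquad b_j=e^{-(s_j-x')\tau/n}.$$
Since $|b_j|\le1/2$, we have $\|\mathcal Q\|\le(3/2)^n$ and $\|\mathcal Q^{-1}\|\le2^n$.

The Cayley–Hamilton theorem for $e^{(\Lambda-x')\tau/n}$ shows that $\mathcal Qw=0$ on $(-\infty,T-\tau)$. On $(T-\tau,\infty)$ the function $\mathcal Qw$ involves only values of $w$ on that interval. Therefore
$$\|u\|_{L^2(-\infty,0)}\le\|w\|_{L^2(\mathbb R)}\le3^n\|w\|_{L^2(T-\tau,T)}\le3^n2^{nT/\tau}e^{-x(T-\tau)}\|u\|_U .$$
Together with (A.1) this proves the estimate. It also shows that $y_0\mapsto u|_{(0,T)}$ is injective, so these controls form a space of dimension $n$. □

### Proof of Proposition 2.1

1) For real $z>0$ let $y=(z^2+A)^{-1}\chi_j$. Put
$$\rho=\min\{\varrho_{ij},\operatorname{dist}_\Omega(\cdot,\operatorname{supp}\chi_j)\},\qquad w=e^{z\rho}.$$
Then $|\nabla w|\le zw$. Also, $w=1$ on $\operatorname{supp}\chi_j$ and $w=e^{z\varrho_{ij}}$ on $\operatorname{supp}\pi_i$. Testing the equation for $y$ with $w^2y\in V$ gives
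$$\alpha\|wy\|_H^2\le\int_\Omega|\nabla(wy)|^2+\big(z^2w^2-|\nabla w|^2\big)y^2\,\mathrm d\boldsymbol x\le\|\chi_j\|_H\|wy\|_H .$$
Hence $|G_{ij}(z^2)|\le Ce^{-\varrho_{ij}z}$.

Each term in the Leibniz expansion of a principal $k\times k$ minor is a product over disjoint cycles with $k$ edges in total. Thus $\nu_k\ge k\varrho_*$. The same expansion gives the bound for $\nu_m$.

2) Let $p_t>0$ be the Dirichlet heat kernel of $\Omega$. Then $G_{ij}$ is the Laplace transform of
$$K_{ij}(t)=\iint\pi_i(\boldsymbol x)p_t(\boldsymbol x,\boldsymbol x')\chi_j(\boldsymbol x')\,\mathrm d\boldsymbol x\,\mathrm d\boldsymbol x'>0 .$$
Varadhan's formula states that $4t\log p_t(\boldsymbol x,\boldsymbol x')\to-\operatorname{dist}_\Omega(\boldsymbol x,\boldsymbol x')^2$ as $t\to0$, for all $\boldsymbol x,\boldsymbol x'\in\Omega$; see [16].

Let $b>\varrho_{ij}$. The pairs at distance less than $b$ have positive measure for the weight $\pi_i(\boldsymbol x)\chi_j(\boldsymbol x')$. By Fatou's lemma, $K_{ij}(t)\ge e^{-b^2/4t}$ for small $t$. Integration over $b/(2z)\le t\le b/(2z)+z^{-2}$ gives $G_{ij}(z^2)\ge z^{-2}e^{-bz-1}$ for large $z$. With part 1) this proves the first limit in (2.3).

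The spectral radius of a nonnegative matrix is at least the geometric mean of its entries along any cycle. It is bounded above by the standard estimate for the roots of the characteristic polynomial. Thus
$$e^{-\varrho_*z-o(z)}\le\operatorname{spr}G(z^2)\le2\max_{1\le k\le m}|c_k(z)|^{1/k}.$$
This shows $r\ge1$. The right-hand side is at most $Ce^{-\delta_1z}$, so $\delta_1\le\varrho_*$. With part 1) we obtain $\delta_1=\varrho_*$ and the second limit in (2.3). □

### Proof of Lemma 3.1

By (3.2) we have $|\Theta_\varepsilon|\ge1/2$ on $\operatorname{Re}\zeta\ge2/\delta_1$ for small $\varepsilon$. The set
$$K=\{\zeta\in\mathbb C_+\,|\,\operatorname{Re}\zeta^2\ge\theta_1,\ \operatorname{Re}\zeta\le2/\delta_1\}$$
is compact. Fix an open disc $\mathbb D\supset K$ with closure in $\mathbb C_+$ and real center $\zeta_0\ge2/\delta_1$. By Proposition 3.1, $\Theta_\varepsilon$ has $O(\lambda)$ zeros $\zeta_1,\zeta_2,\dots$ in $\mathbb D$. Let $b$ be the Blaschke product of $\mathbb D$ with these zeros.

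The function $\Theta_\varepsilon/b$ has no zeros in $\mathbb D$. Its modulus is at most $e^{C\lambda}$ by the maximum principle, and at least $1/2$ at $\zeta_0$. Harnack's inequality for $C\lambda-\log|\Theta_\varepsilon/b|$ gives $|\Theta_\varepsilon/b|\ge e^{-C'\lambda}$ on $K$.

Choose $\theta\in(\theta_1,\theta_2)$ at distance at least $c/\lambda$ from all numbers $\operatorname{Re}\zeta_i^2$, $i\ge1$. On $K\cap\{\operatorname{Re}\zeta^2=\theta\}$ we then have $|\zeta-\zeta_i|\ge c'/\lambda$, so each Blaschke factor has modulus at least $c''/\lambda$. It follows that $|D_\varepsilon(s)|\ge e^{-C\lambda\log\lambda}$ on the whole line $\operatorname{Re}s=\theta\lambda^2$. Since $G$ is bounded there and $\det(\varepsilon+G)=\varepsilon^mD_\varepsilon$, Cramer's rule completes the proof. □

### Proof of Theorem 4.1

The upper bound follows from (3.3) and the boundedness of $V_{\mathsf{ad}}$. The assertion on $\hat J$ follows from the one on the controls, because $\frac\sigma2\|u\|_U^2\le\hat J(u)\le C(1+\|u\|_U^2)$.

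Suppose that the lower bound fails. Then $\|u_\varepsilon\|_U\le e^{\theta T\lambda^2}$ along a sequence $\varepsilon\to0$, for some $\theta<\delta_1^{-2}$. We pass to subsequences without changing notation.

*Step 1: The transformed constraint.* Let $v_\varepsilon=\mathcal F_\varepsilon u_\varepsilon\in V_{\mathsf{ad}}$. Transforming the state equation on $(0,T)$ gives
$$(\varepsilon+G(s))\tilde u_\varepsilon(s)=\tilde v_\varepsilon(s)+e^{-sT}\mathcal I(s+A)^{-1}(\mathcal Su_\varepsilon)(T).$$
Put $x=\lambda^2/\delta_1^2$. By (4.1) we may assume that $\int_0^{t_\circ}xe^{-xt}v_\varepsilon(t)\,\mathrm dt\to v^*$, where $v_i^*\ge\gamma_a$ for all $i$.

Let $s=s_\varepsilon\in\mathbb C$ satisfy $s/x\to1$. Then $se^{-st}-xe^{-xt}\to0$ in $L^1(0,\infty)$. The contribution of $(t_\circ,T)$ to $s\tilde v_\varepsilon(s)$ tends to zero, and so does $e^{-sT}\|u_\varepsilon\|_U$. Hence
$$(\varepsilon+G(s_\varepsilon))\,s_\varepsilon\tilde u_\varepsilon(s_\varepsilon)\to v^*\quad\text{whenever }s_\varepsilon/\lambda^2\to\delta_1^{-2}.\tag{A.2}$$
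If $m=1$, we take for $s_\varepsilon$ the zeros from Proposition 3.1 and obtain the contradiction $v^*=0$. From now on the shape functions are nonnegative.

*Step 2: A ratio limit.* The Laplace transform of a positive function is log-convex. By (2.3), the convex functions $\psi_z(\tau)=z^{-1}\log G_{ij}(z^2\tau)$ converge to $-\varrho_{ij}\sqrt\tau$ on $(0,\infty)$ as $z\to\infty$. Their derivatives therefore converge locally uniformly. The mean value theorem for $z[\psi_z(1+2w/z)-\psi_z(1)]$ gives
$$\frac{G_{ij}(z^2+2zw)}{G_{ij}(z^2)}\to e^{-\varrho_{ij}w}\tag{A.3}$$
locally uniformly for real $w$. Since $|G_{ij}(s)|\le G_{ij}(\operatorname{Re}s)$, Vitali's theorem shows that (A.3) holds locally uniformly in $\mathbb C$.

*Step 3: Scaling by the Perron vector.* By (2.3) and continuity there are $z_\varepsilon\to\infty$ with $\operatorname{spr}G(z_\varepsilon^2)=\varepsilon$, and $\lambda/z_\varepsilon\to\delta_1$. Let $\eta=\eta(\varepsilon)$ be the positive left Perron vector of $G(z_\varepsilon^2)$, normalized by $\max_i\eta_i=1$. The nonnegative matrix
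$$P_{ij}=\frac{\eta_iG_{ij}(z_\varepsilon^2)}{\varepsilon\eta_j}$$
has column sums one. Moreover, $\eta_j\ge\min_iG_{ij}(z_\varepsilon^2)\ge e^{-Cz_\varepsilon}$. So we may assume that
$$P\to P^*,\qquad\eta\to\eta^*,\qquad z_\varepsilon^{-1}\log\eta_i\to\beta_i\in\mathbb R .$$
Then $\mathbf 1^\top P^*=\mathbf 1^\top$ and $\max_i\eta_i^*=1$. Taking logarithms and using (2.3), we find
$$\eta_i^*>0\ \Rightarrow\ \beta_i=0,\qquad\quad P^*_{ij}>0\ \Rightarrow\ \varrho_{ij}=\delta_1+\beta_i-\beta_j.\tag{A.4}$$

*Step 4: The contradiction.* Set $s(w)=z_\varepsilon^2+2z_\varepsilon w$ and define
$$W_{\varepsilon,j}(w)=\varepsilon\eta_j\,s(w)\,\tilde u_{\varepsilon,j}(s(w)),\qquad M_\varepsilon(w)=1+\Big(P_{ij}\frac{G_{ij}(s(w))}{G_{ij}(s(0))}\Big)_{i,j}.$$
The functions $W_{\varepsilon,j}$ are entire. Since (A.2) holds for every sequence $s_\varepsilon$ of the stated kind, it holds for $s(w)$ locally uniformly in $w$. Multiplying its $i$-th row by $\eta_i$ gives
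$$M_\varepsilon(w)W_\varepsilon(w)\to(\eta_i^*v_i^*)_{i=1}^m\quad\text{locally uniformly.}\tag{A.5}$$

Let $Z(w)=\operatorname{diag}(e^{\beta_iw})$. By (A.3) and (A.4), $M_\varepsilon$ converges locally uniformly to
$$M(w)=Z(w)^{-1}\big(1+e^{-\delta_1w}P^*\big)Z(w).$$
The entire function $\det M$ tends to one as $\operatorname{Re}w\to\infty$. Hence it has no zeros on some small circle around $w_0=\mathrm i\pi/\delta_1$. By (A.5), $W_\varepsilon$ stays bounded on this circle, and by the maximum principle also at $w_0$.

Now $\mathbf 1^\top Z(w_0)M(w_0)=\mathbf 1^\top(1-P^*)Z(w_0)=0$. We multiply (A.5) at $w_0$ by $\mathbf 1^\top Z(w_0)$ and use (A.4). This yields
$$0=\sum_ie^{\beta_iw_0}\eta_i^*v_i^*=\sum_i\eta_i^*v_i^*\ge\gamma_a>0,$$
a contradiction. □

### Proof of Theorem 5.1

*Expansion of $G$.* By the maximum principle, the Dirichlet and the free heat kernel differ by $O(e^{-c/t})$ on compact subsets of $\Omega\times\Omega$ as $t\to0$. For the free kernel, the integral over the two cubes factors over the coordinates. Let $X$ be a centered Gaussian variable with variance $2t$. Equal and adjacent intervals contribute, respectively,
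$$\mathbb E(h-|X|)_+=h-2\sqrt{t/\pi}+O(e^{-c/t}),\qquad\mathbb E(h-|X-h|)_+=\sqrt{t/\pi}+O(e^{-c/t}).$$
Therefore
$$K_{11}(t)=(t/\pi)^{\kappa/2}\big(h-2\sqrt{t/\pi}\big)^{d-\kappa}+O(e^{-c/t})\qquad(t\to0).$$

Let $G_0$ be the Laplace transform of the main term. Then $(G-G_0)(z^2)$ belongs to $\mathcal H$ and decays exponentially for real $z\to\infty$. Lemma 2.2 gives $G(s)=G_0(s)+O(e^{-c\sqrt{|s|}})$ as $|s|\to\infty$ in $\operatorname{Re}s\ge0$. In particular,
$$G(s)=\gamma s^{-1-\kappa/2}(1+o(1)),\qquad\gamma=h^{d-\kappa}\pi^{-\kappa/2}\Gamma(1+\kappa/2).$$

*The case $\kappa\le1$.* For a fixed large $x$ we have $|\arg G(s)|\le4\pi/5$ on $\operatorname{Re}s\ge x$. Thus $|\varepsilon+G|\ge\varepsilon\sin(\pi/5)$ there. Part 2) of Lemma 2.1 with $n=0$ gives the upper bound. The lower bound $\|\mathcal F_\varepsilon^{-1}\|\ge1/\varepsilon$ holds because $\mathcal I\mathcal S$ is compact.

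*The case $\kappa=3$.* Here $\gamma=3/(4\pi)$. With $\omega=(\gamma/\varepsilon)^{2/5}$ we have $D_\varepsilon(\omega\zeta)\to1+\zeta^{-5/2}$, uniformly on each half-plane $\operatorname{Re}\zeta\ge a>0$. The zeros of the limit in $\mathbb C_+$ are $e^{\pm2\pi\mathrm i/5}$. Hurwitz's theorem and part 1) of Lemma 2.1 give the lower bound. For $a>\cos(2\pi/5)$ and small $\varepsilon$ we have $|\varepsilon+G|\ge c\varepsilon$ on $\operatorname{Re}s\ge a\omega$. Part 2) of Lemma 2.1 gives the upper bound.

*The case $\kappa=2$.* For large $|s|$ with $\operatorname{Re}s\ge0$, the expansion yields $G=\gamma/p^2$ with
$$p(s)=s+b\sqrt s+O(1).$$
Here $b=0$ if $d=2$, and $b=3/(4h)$ if $d=3$. Put $\omega=(\gamma/\varepsilon)^{1/2}$ and $\mu=1+b\sqrt\omega$. Both assertions amount to $\|\mathcal F_\varepsilon^{-1}\|\asymp\omega/(\varepsilon\mu)$. We have
$$\varepsilon+G=\varepsilon\,\frac{(p-\mathrm i\omega)(p+\mathrm i\omega)}{p^2},\qquad\frac\varepsilon{\varepsilon+G}=1-\frac{\omega^2}{(p-\mathrm i\omega)(p+\mathrm i\omega)}.\tag{A.6}$$

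For a fixed large $x$ we have $\operatorname{Re}p\ge1+cb|p|^{1/2}$ on $\operatorname{Re}s\ge x$. Each of the numbers $|p\pm\mathrm i\omega|$ is then at least $c\mu$: use the triangle inequality if $|p|\le\omega/2$, and the real part otherwise. One of the two is at least $\omega$. So (A.6) and part 2) of Lemma 2.1 give the upper bound.

For the lower bound fix a nonzero $\varphi\in C_c^\infty(0,T)$ and take $u(t)=e^{\mathrm i\omega t}\varphi(t)$. Plancherel's identity gives
$$\|\mathcal F_\varepsilon u\|_U^2\le\frac1{2\pi}\int_{\mathbb R}|\varepsilon+G(\mathrm i\omega+\mathrm i\tau)|^2\,|\tilde\varphi(\mathrm i\tau)|^2\,\mathrm d\tau .$$
For $|\tau|\le\omega/2$, (A.6) shows that $|\varepsilon+G(\mathrm i\omega+\mathrm i\tau)|\le C\varepsilon(|\tau|+\mu)/\omega$. The rest of the integral decays faster than every power of $1/\omega$, since $G$ is bounded and $\tilde\varphi$ decays rapidly. Hence $\|\mathcal F_\varepsilon u\|_U\le C\varepsilon\mu/\omega$, while $\|u\|_U$ does not depend on $\varepsilon$. □

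## References

1. L. Ahlfors and M. Heins. Questions of regularity connected with the Phragmén–Lindelöf principle. *Annals of Mathematics*, 50:341–346, 1949.
2. M. Akian, R. Bapat, and S. Gaubert. Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. *C. R. Acad. Sci. Paris, Série I*, 327:927–932, 1998.
3. S. Beraha, J. Kahane, and N.J. Weiss. Limits of zeroes of recursively defined polynomials. *Proc. Nat. Acad. Sci. USA*, 72:4209, 1975.
4. R.P. Boas. *Entire Functions*. Academic Press, New York, 1954.
5. J.M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.
6. A. Favini and L. Pandolfi. Multiscale Lavrentiev method for systems of Volterra equations of the first kind. *Journal of Inverse and Ill-Posed Problems*, 16, 2008. doi:10.1515/JIIP.2008.014.
7. M. Gubisch and S. Volkwein. POD a-posteriori error analysis for optimal control problems with mixed control-state constraints. *Konstanzer Schriften in Mathematik*, Nr. 314, 2013.
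8. P. Guidotti and S. Merino. Hopf bifurcation in a scalar reaction diffusion equation. *Journal of Differential Equations*, 140:209–222, 1997.
9. P. Guidotti and S. Merino. On the maximal parameter range of global stability for a nonlocal thermostat model. arXiv:1909.08589, 2019.
10. L. Hörmander. *The Analysis of Linear Partial Differential Operators I, II*. Springer, Berlin, 1983.
11. B. Jacob and K. Morris. Root locii for systems defined on Hilbert spaces. arXiv:1409.7081, 2014.
12. M. Kartmann, M. Manucci, B. Unger, and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.
13. T. Kato. *Perturbation Theory for Linear Operators*. Springer, Berlin, second edition, 1976.
14. P.K. Lamm. A survey of regularization methods for first-kind Volterra equations. In *Surveys on Solution Methods for Inverse Problems*, pages 53–82. Springer, Vienna, 2000.
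15. C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optimization Methods and Software*, 22:871–899, 2007.
16. J.R. Norris. Heat kernel asymptotics and the distance function in Lipschitz Riemannian manifolds. *Acta Mathematica*, 179:79–103, 1997.
17. R. Plato. Resolvent estimates for Abel integral operators and the regularization of associated first kind integral equations. *Journal of Integral Equations and Applications*, 9:253–278, 1997.
18. I. Postlethwaite and A.G.J. MacFarlane. *A Complex Variable Approach to the Analysis of Linear Multivariable Feedback Systems*. Springer, Berlin, 1979.
19. P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, New York, 1984.
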